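# An Exact Criterion for Redundancy in Conditional-Independence-Based Discovery of Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional independence test can corroborate a learned graph only if its outcome is not already fixed by earlier tests and the laws of probability. Faller and Janzing approximated these laws by the Graphoid axioms and proposed a sufficient condition for a dependence not to follow from them. We give a necessary and sufficient graphical criterion for the probabilistic notion itself. It covers undirected graphs and DAGs, arbitrary positive distributions and any list of previously observed dependences, and it takes linear time per listed dependence. For undirected graphs the Graphoid axioms turn out to be complete for this problem, while for DAGs they are not. We also determine exactly how many test errors can be corrected in spanning trees.

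## 1 INTRODUCTION

Graphical models summarise the independence structure of a system (Lauritzen, 1996), and constraint-based algorithms learn them from conditional independence (CI) tests (Spirtes et al., 2000). Since tests make errors, one would like to check a learned graph against tests that played no part in its construction.

Faller and Janzing (2026) pointed out that such a check gives no evidence if its outcome is the same in every distribution consistent with the earlier tests. They call such statements *P-redundant*. Lacking a decision procedure for this notion, they work with derivability from the Graphoid axioms, and their main criterion is a sufficient condition for non-derivability. In this paper we decide P-redundancy itself. The difference matters already for five nodes.

**Example 1 (redundancy that the axioms miss).** Suppose that our tests have produced the DAG
$$A\to X\to W\to Y,\qquad X\leftarrow U\to Y,$$
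and have also confirmed $A\not\perp Y\mid W$. The graph predicts $X\not\perp Y\mid\{A,W\}$, and this does not follow from the Graphoid axioms (Appendix B.5). So it looks like a useful held-out test. But every positive distribution that is Markovian to the graph satisfies the constraint of Robins (1986) and Verma and Pearl (1990),
$$\sum_x p(x\mid a)\,p(y\mid a,x,w)=\sum_u p(u)\,p(y\mid u,w).$$
If $X\perp Y\mid\{A,W\}$, the left side equals $p(y\mid a,w)$, and hence $A\perp Y\mid W$. The outcome of the new test was therefore known in advance.

**Contributions.**

- We determine all CI-statements that follow from a graph together with one additional independence (Proposition 1).
- We obtain an exact and efficient criterion for P-redundancy (Theorem 1), in place of a one-sided criterion for its approximation.
- We show that the approximation is exact for undirected graphs.
- We find the exact number of correctable errors in spanning trees, for every choice of conditioning set sizes (Proposition 2).

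## 2 REDUNDANCY OF CI-STATEMENTS

**Notation.** Let $G$ be an undirected graph or a DAG on a finite set $V$, with $|G|$ edges. We write $\perp_G$ for separation or $d$-separation and $\perp$ for independence. A *triplet* $(X,Y,Z)$ consists of two distinct nodes and a set $Z$ containing neither. It *holds* if $X\perp Y\mid Z$.

A distribution is *positive* if it has a strictly positive density with respect to a product of probability measures. Variables may be discrete, continuous or vector-valued. A distribution is *Markovian* to $G$ if all separations of $G$ hold in it.

Walks may repeat nodes. An interior visit is a *collider* if both edges point into it, and a *non-collider* otherwise. A walk is *open* given $W$ if all its colliders and none of its non-colliders lie in $W$. In a DAG, a walk has a *head* at an endpoint if the edge there points into it, and a *tail* if it points away. Directed paths may have length zero, so $W$ is contained in its set of ancestors $\mathrm{An}(W)$. Further definitions are in Appendix A.

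### 2.1 Notions of redundancy

**Definition 1 (redundancy; Faller and Janzing, 2026).** Let $L$ be a list of independences and dependences. A statement is *P-redundant* if it is true in every positive distribution satisfying $L$. It is *GA-redundant* if it is true in every Graphoid satisfying $L$.

We include positivity so that GA-redundancy implies P-redundancy. Our certificates of non-redundancy remain valid without it.

We say that $L$ *describes* $G$ if

1. its independences are separations of $G$, and imply all separations of $G$ by the Graphoid axioms, and
2. its dependences are triplets that are connected in $G$.

Two standard lists describe the graphs built from them (Faller and Janzing, 2026, Corollaries 1 and 2). The *pairwise list* tests each pair given all other nodes. The *ordered list* tests each node against each predecessor in a fixed order, given its other predecessors. A list still describes $G$ after any number of predictions of $G$ have been confirmed and added to it.

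### 2.2 An exact graphical criterion

Fix a triplet $s=(X,Y,Z)$ with $X\not\perp_G Y\mid Z$. Put $S=Z\cup\{X,Y\}$ and call $X$ and $Y$ the *terminals*.

**Definition 2 (links, routes and branches).** A *link* is a walk between $X$ and $Y$ that is open given $Z$ and has no terminal in its interior. A walk is *link-free* if no subwalk is a link. In a DAG we also use the following notions.

- A *route* is a walk between $X$ and $Y$ that is open given $S$. It may thus revisit the terminals as colliders.
- A terminal $E$ is *two-sided* if some route has a head at its endpoint $E$ and some route has a tail there.
- An *$E$-branch* is a walk that starts at $E$ with a head, is open given $Z$, and meets no terminal afterwards.

**Definition 3 (tight coupling).** Let $t=(A,B,C)$ with $A\not\perp_G B\mid C$, and put $T=C\cup\{A,B\}$. In an undirected graph, $t$ is *tightly coupled* over $s$ if

- **(C1)** every walk between $A$ and $B$ that is open given $C$ contains a link, and
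- **(C2)** every link is open given $C$.

In a DAG we require in addition:

- **(C3)** If all colliders of a route lie in $\mathrm{An}(T)$, then none of its non-colliders has a directed path to $T$ that avoids $S$.
- **(C4)** If $E$ is two-sided, then no $E$-branch ends in $Z\setminus C$.
- **(C5)** If some terminal is two-sided, then no terminal is entered from both $A$ and $B$.

Here $E$ is *entered* from $A$ if some link-free walk from $A$ to $E$ is open given $C$ and has a head at $E$.

Condition (C1) says that all dependence in $t$ passes through $s$. The other conditions exclude the ways in which $s$ can hold while dependence still passes. None can be dropped, since each row below violates only the condition named.

| Condition | DAG | $Z$ | $t$ |
|---|---|---|---|
| (C2) | $X\to Y,\ X\to W\leftarrow Y$ | $\{W\}$ | $(X,Y,\emptyset)$ |
| (C3) | $X\to Y\leftarrow W$ | $\emptyset$ | $(X,Y,\{W\})$ |
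| (C4) | $W\to X\to Y,\ X\leftarrow U\to Y$ | $\{W\}$ | $(X,Y,\emptyset)$ |
| (C5) | $A\to X\leftarrow B,\ X\to Y\to W,\ Y\leftarrow U\to W$ | $\{W\}$ | $(A,B,\{W\})$ |

We say that $s$ *forces* $t$ if $t$ holds in every positive distribution that is Markovian to $G$ and in which $s$ holds.

**Proposition 1 (forced independences).** *The triplet $s$ forces $t=(A,B,C)$ if and only if $A\perp_G B\mid C$ or $t$ is tightly coupled over $s$. For undirected $G$, every such $t$ follows from $s$ and the separations of $G$ by the Graphoid axioms.*

This also settles conclusions about sets of nodes, since by the chain rule they are conjunctions of triplets. Our main result follows from it.

**Theorem 1 (exact criterion).** *Let $L$ describe an undirected graph or DAG $G$, and let $X\not\perp_G Y\mid Z$. Then $X\not\perp Y\mid Z$ is P-redundant if and only if some dependence in $L$ is tightly coupled over $(X,Y,Z)$. For undirected $G$, this is also equivalent to GA-redundancy. If $L$ contains $m$ dependences, the criterion can be checked in time $O(m(|V|+|G|))$.*

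Proofs are given in Appendix B.

Proposition 2 of Faller and Janzing (2026) declares a dependence not GA-redundant if every dependence in $L$ has an active path with no subpath between $X$ and $Y$ that is active given $Z$. For undirected graphs this hypothesis implies that (C1) fails. Theorem 1 thus draws a stronger conclusion from a weaker hypothesis, and adds the converse. For DAGs, their paths must be replaced by open walks.

**Example 2 (paths are not enough).** Let $G$ have the edges $X\to N\leftarrow B$ and $N\to Y$. Let $L$ consist of its separations and $X\not\perp B\mid Y$. The active path $X\to N\leftarrow B$ avoids $Y$, so the path condition certifies $X\not\perp Y\mid B$. Yet this dependence is GA-redundant, because $X\perp B$ and $X\perp Y\mid B$ imply $X\perp B\mid Y$. Condition (C1) detects this, since the open walk $X\to N\to Y\leftarrow N\leftarrow B$ contains a link.

Their statement also allows independences in $L$ that are absent from $G$, but it fails in that generality. For the undirected triangle and $L=\{X\perp W,\ X\not\perp Y\}$, it certifies $X\not\perp Y\mid W$, which follows by contraction.

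## 3 DETECTING AND CORRECTING ERRORS

### 3.1 Error detection

Theorem 1 yields a procedure for validating a graph. We choose a predicted dependence that is not P-redundant, test it, add it to $L$ if it is confirmed, and repeat. No outcome is ever implied by the earlier ones. If no candidate remains, then every positive distribution satisfying $L$ is faithful to $G$. In the first round the criterion is particularly simple.

**Corollary 1 (standard lists).** *For the pairwise list, $X\not\perp Y\mid Z$ is P-redundant if and only if the only link is an edge $X-Y$. For the ordered list, with $X$ before $Y$, it is P-redundant if and only if the only link is an edge $X\to Y$ and all other parents of $Y$ lie in $Z$.*

For the complete undirected graph on $n$ nodes, this certifies each of the $\binom n2(2^{n-2}-1)$ unused tests. The path condition certifies none of them.

### 3.2 Error correction

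Faller and Janzing (2026) correct errors by choosing the spanning tree that contradicts the fewest tests. They prove that two spanning trees differ on at least $n-1$ tests with one conditioning variable. We determine the minimum distance for all sizes, counting $(X,Y,Z)$ and $(Y,X,Z)$ as one test.

**Proposition 2 (exact error correction in trees).** *Let $n\ge3$ and $\emptyset\ne K\subseteq\{1,\dots,n-2\}$. Among the tests with $|Z|\in K$, the least number on which two distinct spanning trees on $n$ nodes differ is*
$$d_K=\sum_{k\in K}\left[\binom{n-2}{k}+\binom{n-3}{k-1}\right].$$
*Hence choosing the nearest tree corrects any $\lfloor(d_K-1)/2\rfloor$ errors, and no method can guarantee more.*

With all tests and $n\ge4$, exactly $3\cdot2^{n-4}-1$ errors can be corrected.

## 4 RELATED WORK

Bouckaert (1995) gave criteria for dependences that follow from the two standard lists by the Graphoid axioms. The DAG case of Corollary 1 recovers his criterion and shows that it is complete for positive distributions. Peña (2007) and Peña et al. (2009) read off further dependences under additional axioms such as weak transitivity. These works start from the dependences used to construct the graph, whereas Theorem 1 allows any list.

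Drton et al. (2024) study a DAG with one additional independence for scalar Gaussian variables. They give an algebraic sufficient condition for implication and characterise when the resulting model is a union of DAG models. Proposition 1 solves the counterpart of their Problem 3.2 for unrestricted positive distributions. General CI implication has no finite axiomatisation (Studený, 1992). Without positivity, it is undecidable even for the independences of two DAGs (Li, 2024).

Harviainen et al. (2026) study discovery with boundedly many wrong tests. For a tree, their general bound gives $2^{n-4}-1$ correctable errors, with all undirected graphs as competitors. They obtain exact distances for chains and note that their techniques do not easily extend to trees.

Our proofs use several known ideas. Splitting a node into coordinates is taken from Faller and Janzing (2026), and products of counterexamples from Geiger and Pearl (1993). Lemma 1(d) is a form of the factorisation of Tian and Pearl (2002). The parity models resemble the perturbations of the uniform distribution in Evans (2018), and Lemma 3 is a version of the faithfulness of Gaussian trees (Becker et al., 2000).

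## 5 DISCUSSION AND LIMITATIONS

As long as the tests agree with the learned graph, P-redundancy can be read off that graph and needs no approximation. We do not cover lists that already contain independences contradicting the graph. Our counterexamples use vector-valued variables, so more tests can be redundant within a narrower family, such as scalar Gaussians. For DAGs we do not characterise GA-redundancy, which by Example 1 is a strictly smaller class. Finally, the results concern exact independence and make no claim about finite samples.

## References

- Becker, A., Geiger, D. and Meek, C. (2000). Perfect tree-like Markovian distributions. *UAI*.
- Bouckaert, R. R. (1995). *Bayesian Belief Networks: From Construction to Inference*. PhD thesis, Utrecht University.
- Drton, M., Henckel, L., Hollering, B. and Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.
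- Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.
- Faller, P. M. and Janzing, D. (2026). On different notions of redundancy in conditional-independence-based discovery of graphical models. *AISTATS*. arXiv:2502.08531.
- Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics* 21.
- Harviainen, J., Parviainen, P. and Sharma, V. S. (2026). Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563.
- Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli* 8.
- Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press.
- Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.
- Peña, J. M. (2007). Reading dependencies from polytree-like Bayesian networks. *UAI*.
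- Peña, J. M., Nilsson, R., Björkegren, J. and Tegnér, J. (2009). An algorithm for reading dependencies from the minimal undirected independence map of a graphoid that satisfies weak transitivity. *JMLR* 10.
- Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.
- Shachter, R. D. (1998). Bayes-ball: The rational pastime. *UAI*.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Studený, M. (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference*.
- Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.
- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

## A DEFINITIONS AND BASIC FACTS

A *Graphoid* is a symmetric independence relation on disjoint sets that obeys the following rules, where juxtaposition denotes union.

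- *Decomposition, weak union and contraction:* $I\perp JK\mid W$ if and only if $I\perp J\mid W$ and $I\perp K\mid JW$.
- *Intersection:* $I\perp J\mid KW$ and $I\perp K\mid JW$ imply $I\perp JK\mid W$.

Graphs and positive distributions induce Graphoids. We use the following standard facts. Identities between densities are meant almost everywhere.

- **(F1)** $A\not\perp_G B\mid C$ if and only if some walk between $A$ and $B$ is open given $C$ (Shachter, 1998; Koster, 2002). It can be chosen without $A$ or $B$ in its interior. In a DAG it lies in $\mathrm{An}(C\cup\{A,B\})$.
- **(F2)** A positive distribution is Markovian to a DAG if and only if its density is a product of kernels $p_v$ of each node given its parents (Lauritzen, 1996, Theorem 3.27). A triplet $(X,Y,Z)$ holds if and only if the density of these variables has the form $f(x,z)g(y,z)$.
- **(F3)** If, in a Graphoid, every non-adjacent pair of an undirected graph is independent given all other nodes, then all separations of that graph hold (Pearl and Paz; see Lauritzen, 1996, Theorem 3.7).
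- **(F4)** Draw independently from finitely many distributions on $V$, and let each node be the vector of its values. Then exactly the independences common to all factors hold (Geiger and Pearl, 1993).

**Routes.** Cutting a route at its visits to terminals gives links and *loops*, which lead from a terminal to itself. Every cut is at a collider. This has three consequences.

- A loop of a route has a head at one or both endpoints.
- If a route has a head at $E$ or contains a loop at $E$, then some link has a head at $E$.
- If $E$ is two-sided and no link has a tail at $E$, then some loop at $E$ has one tail and one head.

**Trapped terminals.** Let $G$ be a DAG, and let $t$ be connected and satisfy (C1). Then $X,Y\in\mathrm{An}(T)$ by (F1). Call a terminal *trapped* if each of its directed paths to $T$ contains a link. A trapped terminal lies outside $T$ and starts a directed link, so at most one terminal is trapped. The following hold for either terminal.

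- **(T1)** *If $X$ is trapped and (C2) holds, every link with a tail at $X$ is directed.* Otherwise its part up to the first collider is a link-free directed path to $C$.
- **(T2)** *If $X$ is trapped, a link-free walk from $A$ or $B$ to $X$ that is open given $C$ visits $X$ only once, with a head.* Otherwise it contains an edge out of $X$. Following the arrows along the walk then gives a link-free directed path to a collider or to the first node.
- **(T3)** *Suppose $X$ is not trapped, and two walks from $A$ and from $B$ are open given $C$ and end with heads at $X$. Then some walk between $A$ and $B$, open given $C$, has no more links than these two together.* To see this, join them by a link-free directed path from $X$ to its first node in $T$, followed by its reverse. Then take a subwalk between $A$ and $B$ with neither in its interior.

## B PROOFS

Sections B.1 to B.3 prove Proposition 1. In them we assume $A\not\perp_G B\mid C$, as the other case is trivial.

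Counterexamples are built by *unfolding* walks. We create a fresh variable, called a *copy*, for each visit to a node, and join consecutive copies as in the walk. Several unfolded walks may be glued together. Each node of $G$ is then the vector of its copies, or a constant if it has none. A distribution that factorises over the unfolded graph factorises over $G$.

We write $\tilde W$ for the copies of the nodes in $W$. To refute $t$, it suffices to find copies $a$ of $A$ and $b$ of $B$ that are dependent given $\tilde C$ and possibly further copies of $A$ and $B$.

### B.1 Undirected graphs

Under (C1), fix a path from $A$ to $B$ that avoids $C$. After exchanging $X$ and $Y$ if necessary, it has the form $\alpha\sigma\beta^{-1}$. Here $\sigma$ is a link from $X$ to $Y$, the path $\alpha$ avoids $Y$, and $\beta$ avoids $X$.

*Sufficiency.* Assume (C1) and (C2), and consider a Graphoid containing $s$ and the separations of $G$. Let $H$ be the set of interior nodes of links. It is the union of the components of $G-S$ adjacent to both terminals.

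By (C2), $H$ misses $C$. It also misses $A$, since otherwise part of a link followed by $\beta^{-1}$ would be an open walk from $A$ to $B$ avoiding $X$. Likewise it misses $B$.

Let $D_X$ be the union of the other components adjacent to $X$, and $D_Y$ the union of the remaining ones. Then $D_X\perp_G Y\mid XZ$ and $XD_X\perp_G D_Y\mid YZ$. Starting from $s$, two contractions give $XD_X\perp YD_Y\mid Z$. Hence $X$ and $Y$ are independent given the rest of $V\setminus H$.

Form a graph on $V\setminus H$ by joining each pair, other than $\{X,Y\}$, that is connected by a path with interior in $H$. Its separations hold by (F3). A path from $A$ to $B$ in it that avoids $C$ would lift to a link-free open walk in $G$. By (C1) there is none, so $t$ holds.

*Necessity.* Let copies take the values $\pm1$, with a factor $1+\theta_{uv}uv$ for each edge, where $0<|\theta_{uv}|<1$. Averaging over the interior of a path multiplies its coefficients.

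If (C1) fails, unfold a link-free open walk. Its endpoints are dependent, while $\tilde Z$ separates all copies of $X$ from all copies of $Y$.

If (C1) holds but a link $\sigma'$ meets $C$, unfold $\alpha\sigma\beta^{-1}$ and glue $\sigma'$ to the endpoints $x,y$ of $\sigma$. Choose coefficients with product $\theta$ on $\sigma$ and $-\theta$ on $\sigma'$. Averaging over both interiors leaves the constant $1-\theta^2$, so $s$ holds. Given $\tilde C$, however, $\sigma'$ contributes only a positive factor $\phi(x)\psi(y)$. The conditional law of $(a,b)$ is then a product of invertible $2\times2$ matrices, so $t$ fails. ∎

### B.2 DAGs: tight coupling is sufficient

Let the *core* $R$ consist of all interior nodes of routes and all terminals at which some route has a head. Then $H=R\setminus S$ is the set of non-colliders of routes. Let $G_R$ keep only the edges pointing into $R$.

Given a positive distribution $P$ with kernels $p_v$, let $Q$ have the kernels $p_v$ on $R$ and $1$ elsewhere. It is Markovian to $G_R$. Let $q$ be its density on $S$.

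**Lemma 1 (the core).**

- (a) *$R\subseteq\mathrm{An}(S)$, and every route is a walk in $G_R$.*
- (b) *Every child of a node of $H$ that lies in $\mathrm{An}(S)$ lies in $R$.*
- (c) *For each edge $u\to v$ of $G_R$ and each terminal $E$, some walk from $u$ to $E$ starts with this edge and is open given $S$. Consequently, all parents of $R$ lie in $H\cup S$, and a terminal has a child in $G_R$ if and only if some route has a tail at it.*
- (d) *The triplet $s$ holds in $P$ if and only if it holds in $Q$. Its truth thus depends only on the kernels of its core.*

*Proof.* For (a), follow the arrows along a route to a collider or an endpoint. Each edge of a route points into $R$ by definition.

For (b), insert into a route a detour through the child down to the first node of $S$ and back.

For (c), if $v\in S$, continue along a route that has a collider or a head at $v$, or stop if $v=E$. If $v\in H$, first descend to $S$ and return, and then continue along a route through $v$. When $u\notin S$, the walks to the two terminals join at $u$ to form a route. When $u$ is a terminal, the walk to the other terminal is a route.

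For (d), by (b) and (c) the kernels of $R$ involve only $H\cup S$, and the other kernels of $\mathrm{An}(S)$ do not involve $H$. So the density of $P$ on $S$ is $qr$, where $r$ is the density on $S$ of the model with kernels $1$ on $R$ and $p_v$ elsewhere. The graph of that model has no link, so $r$ has the form $f(x,z)g(y,z)$. Since $r>0$, the claim follows from (F2). ∎

Now assume (C1)–(C5), and let $s$ hold in $P$.

**Step 1: we may assume $S\subseteq\mathrm{An}(T)$.** Otherwise, let $z$ be topologically last in $Z\setminus\mathrm{An}(T)$, and put $s^-=(X,Y,Z\setminus\{z\})$. The node $z$ is not a proper ancestor of any node of $S$. Hence the routes of $s^-$, and its branches that end in $Z\setminus\{z\}$, avoid $z$ and are also routes and branches of $s$. By (C2), the two triplets have the same links. So (C1)–(C5) hold for $s^-$, and its core lies in $R$.

We claim that in $G_R$ the set $Z\setminus\{z\}$ separates $z$ from one terminal. The node $z$ is childless in $G_R$, and isolated if $z\notin R$. If $z\in R$, it is a collider of a route. By (C2) it lies on a loop, say at $X$. Reading this loop from a head gives an $X$-branch ending with a head at $z$. By (C4), $X$ is not two-sided, so it is childless in $G_R$ by Lemma 1(c).

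A walk in $G_R$ from $z$ to its first visit of $Y$, open given $Z\setminus\{z\}$, therefore has neither $X$ nor $z$ in its interior. Appended to the branch, it would give a link with the collider $z\notin C$. This contradicts (C2) and proves the claim.

By contraction and decomposition, $s^-$ holds in $Q$. By Lemma 1(d) applied to $s^-$, it holds in $P$. We replace $s$ by $s^-$ and repeat.

**Step 2: a factorisation.** Now (C3) applies to every route. So $H$ misses $T$, and every child of $H$ in $\mathrm{An}(T)$ lies in $\mathrm{An}(S)$, hence in $R$. The density of $P$ on $W=\mathrm{An}(T)\setminus H$ is therefore
$$q\prod_{v\in\mathrm{An}(T)\setminus R}p_v.\tag{1}$$

Call $u,u'\in S\setminus C$ *related* if some link-free walk in $G_R$, open given $S$, joins them. We claim that for unrelated $u\neq u'$, the density $q$ is a product of factors none of which involves both. For the pair $X,Y$ this is $s$, so let $u\in Z\setminus C$.

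Let $F$ be the set of terminals that are childless in $G_R$. We first observe:

> (∗) A walk in $G_R$ that starts in $Z\setminus C$ and is open given $S\setminus F$ has no terminal in its interior.

Indeed, let $E$ be the first such terminal. A childless node can only be a collider, so $E\notin F$. Then $E$ is a collider, and it has both a parent and a child in $G_R$. So it is two-sided, and the walk read backwards from $E$ violates (C4).

Write $q=q_0\prod_{E\in F}q_E$, where $q_0$ is the density of $S\setminus F$ under $Q$, and $q_E$ is that of $E$ given $S\setminus F$. If $|F|=2$, this uses $s$.

The factor $q_0$ splits as required unless some walk from $u$ to $u'$ in $G_R$ is open given $S\setminus F$. By (∗), such a walk would make the two nodes related.

By $s$, the factor $q_E$ does not involve the other terminal. It involves a node of $Z\setminus C$ only if that node has a walk to $E$ as in (∗), and such a walk has a head at $E$. If $q_E$ involved both $u$ and $u'$, then one such walk, or two joined at $E$, would make them related. This proves the claim.

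**Step 3: lifting a path.** Form an undirected graph on $W$. Join related nodes, join any two members of $\{v\}\cup\mathrm{pa}(v)$ for $v\in\mathrm{An}(T)\setminus R$, and join the nodes of $C$ to all others. By Step 2 and (F3), its separations hold in $P$. So $t$ holds unless some path in it joins $A$ and $B$ and avoids $C$.

Suppose there is such a path. Replace each edge by the walk relating its endpoints, or by one or two edges of $G$ into the corresponding $v\notin R$. The resulting walk has its non-colliders outside $C$ and its colliders in $W$. It is link-free. Indeed, a link uses only edges into $R$, and by (C2) it cannot pass through a junction of two relating walks, which lies in $S\setminus C$.

We may assume that $Y$ is not trapped. Put $T^*=T\cup\{X\}$ if $X$ is trapped, and $T^*=T$ otherwise. Every node of $\mathrm{An}(T)$ has a link-free directed path that meets $T^*$ exactly in its last node: follow any directed path towards $T$, and switch to a link-free one at the first terminal. At each collider of our walk, insert such a path followed by its reverse.

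The walk remains link-free. A link cannot pass through the base of a non-trivial detour, which is now a non-collider outside $H$. Nor can it lie within a detour, since a subwalk across the turning point visits one of its endpoints twice.

Take a subwalk between $A$ and $B$ with neither in its interior. By (C1) it is not open given $C$. So $X$ is trapped and occurs on it as a collider. The first and last such occurrences show that $X$ is entered from both $A$ and $B$. By (C5), neither terminal is two-sided.

**Step 4: the remaining case.** There is now a directed link from $X$ to $Y$, and neither terminal is two-sided. Thus $X\notin R$, the node $Y$ is childless in $G_R$, and all links are directed by (T1).

In $G_R$, the node $X$ has no parent. It also has no descendant in $Z$. Otherwise, by Lemma 1(c), a directed path from $X$ to its first node in $Z$ would extend to a route, whose part up to the first visit of $Y$ would be a link with a collider.

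Hence $X\perp Z$ in $Q$. Together with $s$, this shows that $q$ does not depend on the value of $X$. Substitute a fixed value $x_0$ for $X$ in the kernels of $R$. For almost every $x_0$, this leaves (1) unchanged. The new distribution is Markovian to $G$ without the edges from $X$ into $R$. That graph has no link, so by (C1) it separates $A$ and $B$ given $C$. Since $T\subseteq W$, the triplet $t$ holds in $P$. ∎

### B.3 DAGs: tight coupling is necessary

We use two kinds of distributions on unfolded graphs. In a *parity model*, copies are bits with values $\pm1$. Each copy with parents carries a *term*, the product of itself and its parents. The density with respect to the uniform law is the product of the factors $1+\theta\cdot\text{term}$, with $\theta=1/2$ unless stated otherwise.

The *degree* of a bit is the number of terms containing it. On an unfolded walk, endpoints and colliders have degree one, and non-colliders have degree two.

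Given a set $O$ of bits, an *$O$-block* is a maximal set of terms connected through bits outside $O$. It is *dead* if it contains a bit of degree one outside $O$, and *live* otherwise.

**Lemma 2 (parity models).** *Suppose all degrees are at most two. Then the density on $O$ is $\prod(1+\theta_D\chi_D)$ over the live blocks $D$, where $\chi_D$ and $\theta_D$ are the products of the terms and of the coefficients of $D$. In particular:*

- (a) *The triplet $s$ holds if no live $\tilde S$-block has copies of both terminals in $\chi_D$.*
- (b) *The triplet $t$ fails if all bits of degree one lie in $\tilde T$, and some $\tilde C$-block contains copies $a$ of $A$ and $b$ of $B$ of degree one.*

*Proof.* Expand the product. A set of terms survives averaging if and only if every bit outside $O$ occurs in it an even number of times. This happens exactly for unions of live blocks. Part (a) follows from (F2). For (b), let $O$ consist of $\tilde C$ and all bits of degree one. Then $a$ and $b$ occur together in one factor and in no other. ∎

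A live $\tilde S$-block within an unfolded walk is a subwalk that is open given $S$. If the walk is link-free, such a block cannot contain copies of both terminals.

In a *Gaussian model*, each copy $v$ is a linear combination of its parents plus independent standard normal noise $N_v$.

**Lemma 3 (Gaussian trees).** *Suppose the graph of a Gaussian model is a tree, and the path between $u,v\notin O$ is open given $O$. Then, up to sign, $\mathrm{Cov}(u,v\mid O)$ is the product of the coefficients on the path times a positive continuous function of the coefficients.*

*Proof.* Condition on $O$ and integrate out the subtrees hanging off the path. A subtree attached by an edge into a path node changes only the mean and variance of that node's noise. A subtree attached by an edge out of a path node contributes a factor in that node alone. So the path nodes outside $O$ have a tridiagonal precision matrix.

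Up to sign and a noise variance, each entry next to the diagonal is one edge coefficient or the product of the two at a collider. Up to sign, the corner entry of the inverse is the product of these entries divided by the determinant. ∎

Now assume that $s$ forces $t$.

**Step 1: (C1).** By Lemma 2, the parity model of a link-free open walk between $A$ and $B$ would satisfy $s$ and violate $t$.

**Step 2: a frame.** After exchanging $X$ and $Y$ if necessary, there are a link $\sigma$ from $X$ to $Y$ and link-free walks $\alpha$ from $A$ and $\beta$ from $B$, both open given $C$, that form one of two *frames*.

- *Series frame:* $\alpha$ ends at $X$, $\beta$ ends at $Y$, and $\alpha\sigma\beta^{-1}$ is open given $C$.
- *Collider frame:* $X$ is trapped, and $\alpha$ and $\beta$ end with heads at $X$. The link $\sigma$ begins a directed path $\sigma\gamma$ that meets $T$ only in its last node, which lies in $C$.

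Moreover, if $\alpha$ or $\beta$ ends with a head, it visits its last node only once.

To see this, take an open walk from $A$ to $B$ with the fewest links, and a shortest such walk. If it has one link, it is a series frame. If $\alpha$ ended with a head and visited $X$ earlier, we could cut it at the earlier visit, because either $X\in C$ and both visits are colliders, or $\sigma$ has a tail at $X$. The same holds for $\beta$.

Suppose it has several links, and the first starts at $X$. Cut out the part from there to the endpoint $X$ of the last link. The result has fewer links and so is not open. Thus both remaining pieces have heads at $X$, and $X$ is trapped by (T3). By symmetry, the last link ends at a trapped terminal, which must be $X$.

Let $\alpha$ and $\beta^{-1}$ be the parts before the first link and after the last link. By (T2) they have the required form. A directed path from $X$ to its first node in $T$ has the form $\sigma\gamma$. It cannot end at $A$ or $B$, since that would give an open walk with one link.

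In an unfolded frame, $a$ and $b$ denote the first copies of $\alpha$ and $\beta$, and $x$ and $y$ the endpoints of $\sigma$.

**Step 3: every link can replace $\sigma$ in the frame, so (C2) holds.** Unfold the frame and glue another link $\sigma'$ to $x$ and $y$. For use in Step 5, we also allow an $X$-branch to be glued to $x$. Take the Gaussian model with coefficients $\varepsilon,\varepsilon'$ on the first edges of $\sigma,\sigma'$, and $1$ elsewhere. Put
$$f=\mathrm{Cov}(x,y\mid\tilde Z),\qquad g=\mathrm{Cov}(a,b\mid\tilde C).$$

We first show that $f=0$ implies $s$. The graph is a cycle with link-free paths pendant at $x$ and $y$. A copy of $Y$ on a path pendant at $x$ is $d$-separated from all copies of $X$ given $\tilde Z$. Otherwise an open walk from it to the first copy of $X$ would stay in that path, and the path would contain a link. The same holds with the terminals exchanged.

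By Step 2, each remaining copy of $X$ other than $x$ lies on a pendant path with a tail at $x$. Given $x$ and $\tilde Z$, that path is independent of the rest. The same holds for $Y$. So all conditional covariances between copies of $X$ and $Y$ are multiples of $f$, as required.

At the origin $f=0$, and both partial derivatives of $f$ are non-zero by Lemma 3. Near the origin, $f=0$ is thus a smooth curve on which $g$ must vanish. Hence
$$\nabla g(0)\text{ is a multiple of }\nabla f(0).\tag{2}$$

In a series frame, $\partial_\varepsilon g(0)\ne0$ by Lemma 3, so $\partial_{\varepsilon'}g(0)\ne0$. Therefore $a$ and $b$ are $d$-connected in the tree obtained at $\varepsilon=0$. In that tree no collider of $\alpha\sigma'$ has a child, so $\alpha\sigma'$ is open given $C$. Exchanging the two sides shows that $\sigma'\beta^{-1}$ is open too.

In a collider frame, suppose $\sigma'$ is not directed from $X$ to $Y$. Take a point of the curve with $\varepsilon\ne0$, and let $m$ be the sum of the parents of $x$ on $\alpha$ and $\beta$. The copies in $\tilde C$ outside $\alpha$ and $\beta$ form a vector $\kappa m+\xi$. Here $\xi$ is a non-degenerate Gaussian vector independent of the copies preceding $x$ on these two walks. We have $\kappa\ne0$, since $\sigma\gamma$ is the only directed path from $x$ to its last copy.

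Let a prime denote conditioning on the copies in $\tilde C$ on $\alpha$ and $\beta$. Then
$$g=-\mathrm{Cov}'(a,m)\,\mathrm{Cov}'(b,m)\;\kappa^{\top}\mathrm{Var}'(\kappa m+\xi)^{-1}\kappa,$$
which is non-zero by Lemma 3. This is a contradiction, so $\sigma'$ is directed. Its interior avoids $T$ because $X$ is trapped.

**Step 4: (C3).** Suppose a non-collider $h$ of a route violates (C3) by means of a directed path $\pi$. We extend the parity model of a frame. To *insert* a new copy into a term is to make it a parent of the copy carrying that term. If the term already contains a copy of the same node, the model still factorises over $G$.

- If $h$ lies on a link, use this link as $\sigma$. Unfold $\pi$ with a fresh first copy, and insert that copy into a term of $\sigma$ containing a copy of $h$.
- Otherwise $h$ lies on a loop at a terminal $E$. Use as $\sigma$ a link with a head at $E$. The loop, read from a head up to $h$ and continued by $\pi$, is an $E$-branch. Glue it to $\sigma$ at $E$. From each of its colliders, unfold a directed path to its first node in $T\cup\{X,Y\}$. If that node is not in $T$, insert its copy into a term of $\sigma$ containing the same terminal.

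All degrees are at most two, and all bits of degree one lie in $\tilde T$. So $t$ fails by Lemma 2(b).

The terms of $\sigma$ lie in one $\tilde S$-block, which is dead because it contains the last copy of $\pi$. Every other block lies within a link-free walk, except for the block of the term carried by $x$ in a collider frame. If that block is live, it contains no copy of $Y$, since $\alpha$ and $\beta$ are link-free. So $s$ holds, a contradiction.

We record a consequence of (C3):

> (†) If some link has a head at $E$, then no $E$-branch with all colliders in $C$ ends in $T\setminus S$.

Otherwise, let $h$ start the longest directed final segment of the branch. Go along the branch to $h$, return, and follow the link. This is a route on which $h$ violates (C3).

**Step 5: (C4).** Suppose $E$ is two-sided and an $E$-branch ends in $Z\setminus C$. Stop the branch at its first node after $E$ that lies in exactly one of $Z$ and $C$. By (†), this node lies in $Z\setminus C$. The resulting branch $\zeta$ is open given both $Z$ and $C$.

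*Case 1: some link has a tail at $E$.* By Step 3 the frame is a series frame, and by symmetry we may take $E=X$. Choose $\sigma$ with a head and $\sigma'$ with a tail at $X$. Both fit the frame, so $X\notin C$, and $\alpha$ is trivial or has a tail at $X$. Use the Gaussian model of Step 3 with $\zeta$ glued to $x$.

The derivative of the log-density in the coefficient of an edge $u\to v$ is $uN_v$. The corresponding derivative of $\mathrm{Cov}(w,w'\mid O)$ is therefore
$$\mathrm{Cov}(w,u\mid O)\,\mathrm{Cov}(w',N_v\mid O)+\mathrm{Cov}(w,N_v\mid O)\,\mathrm{Cov}(w',u\mid O).$$
At the origin, the component containing $x$, $a$ and $\zeta$ is independent of the one containing $y$ and $b$. So there we have
$$\frac{\partial_\varepsilon f}{\partial_{\varepsilon'}f}=k_Z\frac{\mathrm{Cov}(x,N_x\mid\tilde Z)}{\mathrm{Var}(x\mid\tilde Z)}=\frac{k_Z}{1+\nu_Z},\qquad
\frac{\partial_\varepsilon g}{\partial_{\varepsilon'}g}=k_C\frac{\mathrm{Cov}(a,N_x\mid\tilde C)}{\mathrm{Cov}(a,x\mid\tilde C)}=\frac{k_C}{1+\nu_C}.$$
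The constants $k_Z,k_C\ne0$ depend only on the second component. The numbers $\nu_Z$ and $\nu_C$ are the variances of the parent $m$ of $x$ on $\zeta$, given the copies on $\zeta$ in $\tilde Z$ and in $\tilde C$ respectively. The last equalities follow by regressing $N_x$ on $x=m+N_x$, since $\alpha$ depends on the rest only through $x$.

By (2), the two ratios are equal. The same computation without $\zeta$ gives $k_Z=k_C$, so $\nu_Z=\nu_C$. But $\nu_Z$ conditions additionally on the last copy of $\zeta$, which is $m$ or, by Lemma 3, is conditionally correlated with $m$. Hence $\nu_Z<\nu_C$, a contradiction.

*Case 2: no link has a tail at $E$.* Then some loop $\lambda$ at $E$ has a tail and a head. Take the parity model of the frame, and let $e$ be the copy of $E$ on $\sigma$. Write the term carried by $e$ as $m_1m_2$, where $m_2$ is the parent of $e$ on $\sigma$.

Create a fresh copy $e'$ of $E$, and glue to it $\zeta$ and both endpoints of $\lambda$. Let $u$ and $w$ be the parents of $e'$ on $\lambda$ and $\zeta$. Let $\Lambda$ be the product of the factors carried by the other new copies, and $\mu$ the product of their coefficients. Replace the factors of $e$ and $e'$ by
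$$1+\delta\,e'uw\,(m_1+m_2)+\delta^2\mu^2m_1m_2,\qquad\delta=\tfrac14.\tag{3}$$
This is positive, and each non-constant monomial contains $e$ or $e'$. It is therefore a joint kernel for $(e,e')$ given copies of parents of $E$.

Averaging over the new bits outside $\tilde S$ turns $\Lambda$ into $1$ and $\Lambda e'uw$ into $\mu\chi$, where $\chi$ is the product of the new bits in $\tilde Z$. The bit $e'$ cancels because it also occurs at the tail of $\lambda$. So $\Lambda$ times (3) becomes
$$(1+\delta\mu\chi m_1)(1+\delta\mu\chi m_2).$$
Given $\tilde Z$, this splits the term of $e$ in two and cuts $\sigma$ at $e$. No live block then contains copies of both terminals, so $s$ holds.

Now average instead over the new bits outside $\tilde C$. These include the non-colliders and the last copy of $\zeta$, so the middle summand of (3) vanishes. What remains is the parity model of the frame, with coefficient $\delta^2\mu^2$ at $e$, times a function of bits in $\tilde C$. So $t$ fails, a contradiction.

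**Step 6: (C5).** We no longer use the frame. Suppose some terminal is two-sided and, say, $X$ is entered by walks $\alpha$ from $A$ and $\beta$ from $B$. By (C1) and (T3), $X$ is trapped. By (T2), both walks visit $X$ only once.

Follow $\alpha$ backwards from $X$ to the first node that is $Y$ or $A$, or lies in exactly one of $Z$ and $C$. This node is not $Y$, since $\alpha$ is link-free. We obtain an $X$-branch with colliders in $C$ that ends in $Z\setminus C$ or in $T\setminus S$. By (C4) and (†), $X$ is not two-sided.

So $Y$ is two-sided, and by (T1) all links are directed from $X$ to $Y$. Hence some loop $\lambda$ at $Y$ has a tail and a head. Its colliders lie in $C$ by (C4).

Glue $\alpha$, $\beta$ and a link $\sigma$ at $x$, glue both endpoints of $\lambda$ to the endpoint $y$ of $\sigma$, and take the parity model. By Lemma 2(b), $t$ fails. The terms of $\sigma$ and $\lambda$ form one $\tilde S$-block, in whose product $y$ occurs twice and cancels. No other live block contains copies of both terminals. So $s$ holds, a contradiction. This completes the proof of Proposition 1. ∎

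### B.4 The remaining results

**Proof of Theorem 1.** Suppose a dependence in $L$ is tightly coupled over $s$. By Proposition 1, $s$ cannot hold in a positive distribution satisfying $L$. For undirected $G$, it cannot hold in any Graphoid satisfying $L$.

Otherwise, for each dependence $t$ in $L$, Proposition 1 gives a positive Markovian distribution in which $s$ holds and $t$ fails. By (F4), their product satisfies both $L$ and $s$. If $L$ has no dependences, take independent variables. So $X\not\perp Y\mid Z$ is neither P-redundant nor GA-redundant.

For the running time, first compute $\mathrm{An}(T)$ and the nodes with a directed path to $T$ avoiding $S$. Each condition then asks whether certain walks exist. These can be recognised with constant memory. It suffices to store the direction of the last edge, the last terminal visited, whether the walk has been open given $Z$ since then, and whether a violating node has occurred. Each condition thus reduces to a constant number of searches in graphs of size $O(|V|+|G|)$. ∎

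**Proof of Corollary 1.** Each dependence in either list belongs to an edge, so (C1) requires $\{A,B\}=\{X,Y\}$. For that dependence, the edge is the only walk between $X$ and $Y$ that is open given $C$ and has no terminal inside. So (C1) holds, and (C2) says that the edge is the only link. This settles the pairwise list.

For the ordered list, a parent $u\notin S$ of $Y$ gives the route $X\to Y\leftarrow u\to Y$, which violates (C3). If there is no such parent and the edge is the only link, then it is the only route, and (C3)–(C5) hold trivially. ∎

**Proof of Proposition 2.** Let $\mathcal T\ne\mathcal T'$ be spanning trees. Call a pair of nodes *bad* if its paths in the two trees have different sets of interior nodes. Its *size* is the smaller cardinality $r$ of these sets. Fix a node that lies in the other set but not in the smaller one. Every conditioning set that contains this node and avoids the smaller set distinguishes the trees. This gives $\binom{n-3-r}{k-1}$ tests with $|Z|=k$.

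Choose an edge $xy$ of $\mathcal T$ that is not in $\mathcal T'$, and an edge $e$ of $\mathcal T'$ that joins the two components of $\mathcal T-xy$. Both are bad pairs of size zero. Every other node $w$ forms a bad pair with $x$ or $y$, since otherwise $xy$ would be an edge of $\mathcal T'$. Order these nodes as $w_1,\dots,w_{n-2}$ so that each set $\{x,y,w_1,\dots,w_j\}$ is connected in $\mathcal T$. Then $w_i$ forms a bad pair of size at most $i$ with $x$ or $y$.

We claim that for each $j\le n-2$ there are at least $j+1$ bad pairs of size at most $j-1$. The edge $xy$ and the pairs of $w_1,\dots,w_{j-1}$ give $j$ of them. If $e$ is not among these, we are done.

Otherwise we may assume $e=yw_i$, with $i<j$ and $w_i$ on the side of $x$. Suppose $w_j$ forms no bad pair of size at most $j-1$ with $x$ or $y$. Then $y,x,w_1,\dots,w_j$ is a path in $\mathcal T$, the pair $xw_j$ is not bad, and $yw_j$ is bad. So $w_i$ lies on the path from $x$ to $w_j$ in $\mathcal T'$, and the edge $e$ shows that $yw_j$ has size at most $j-1$. This contradiction proves the claim.

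There are thus $n-1$ bad pairs with sizes at most $0,0,1,\dots,n-3$. For each $k$ they give at least
$$\binom{n-3}{k-1}+\sum_{r=0}^{n-3}\binom{n-3-r}{k-1}=\binom{n-3}{k-1}+\binom{n-2}{k}$$
distinguishing tests.

For equality, take the path $v_1,\dots,v_n$ and reattach $v_1$ to $v_3$. The bad pairs are the $v_1v_j$, and they have exactly these sizes. In each, the two interior sets differ by one node, so the count is exact for all $k$ at once.

Fewer than $d_K/2$ errors leave the true tree strictly nearest. With $\lceil d_K/2\rceil$ errors, the two extremal trees can produce the same outcomes. ∎

### B.5 Derivation for Example 1

We check that the separations of $G$, together with $s=(X,Y,\{A,W\})$ and its mirror image, form a Graphoid. Decomposition and weak union give nothing new from $s$.

A non-trivial use of contraction or intersection needs a second premise that separates a terminal from a non-empty subset of $\{A,W,U\}$. The node $X$ is adjacent to all three, and $Y$ is adjacent to $W$ and $U$. The only candidates are therefore $Y\perp A\mid W$ and $Y\perp A\mid\{W,X\}$, and neither is a separation of $G$.

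In this Graphoid, $s$ holds and $A\not\perp Y\mid W$. Hence $X\not\perp Y\mid\{A,W\}$ is not GA-redundant.
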